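# Limits of the Wild Bootstrap for Convolution-Smoothed Functional Quantile Regression at a Fixed Bandwidth

Claude

*Autonomous unpublished manuscript*

## Abstract

The wild bootstrap is valid for quantile regression and for least squares, the two ends of the family of convolution-smoothed quantile estimators. It has recently been proposed for confidence bands in locally sparse functional quantile regression. This article asks whether any wild bootstrap is valid between the two ends. We fix the bandwidth and the basis, leave the refit unpenalized, and allow every measurable rule that redraws each residual from a law determined by that residual alone. For a continuous, positive, symmetric and strictly unimodal kernel, such as the Gaussian, and any level $\tau\ne1/2$, the answer is no. Every rule gives slope standard errors that are wrong by arbitrarily large factors over correctly specified models in which the slopes have no smoothing bias. If the kernel may be skewed, the infimum of the spread of the ratio of bootstrap to true variance is exactly the odds $\max(\tau,1-\tau)/\min(\tau,1-\tau)$. We also quantify the failure for independent errors and for the standard weights. Reflecting the quantile level together with the residual repairs the method. With sub-Gaussian covariates, a Lipschitz error density, negligible bias and a moderately growing basis, this gives asymptotically exact simultaneous bands for every bounded bandwidth sequence, including zero.

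*Keywords:* Functional data analysis, Heteroscedasticity, Resampling, Simultaneous confidence band

## 1 Introduction

Studies of crop yield often ask in which weeks temperature affects a poor or a good harvest. The answer is read from a confidence band for a coefficient function at a low or high quantile level. A band that is too wide hides active weeks, and one that is too narrow invents them. Calibration away from the median is therefore essential.

In their analysis of soybean yield, Liu, Hu, You and Cao (2025) use the model
$$
Q_\tau(Y\mid Z,X)=Z^T\alpha_\tau+\sum_{l=1}^m\int_0^{\mathcal T}X_l(t)\beta_{\tau,l}(t)\,dt, \tag{1}
$$
where each $\beta_{\tau,l}$ vanishes on part of its domain. Their CLoSE method combines the functional SCAD penalty of Lin et al. (2017) with a check loss smoothed by a kernel of bandwidth $h$. For inference, they select the nonnull regions on half of the sample, refit on the other half, and apply a wild bootstrap to the refit.

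Their theory assumes $nh^4\to0$. In their simulations, however, the bandwidth is many times the error standard deviation. The reported coverage is near 95% at the median, but 100% at $\tau=0.1$ and $0.9$. This suggests a question: how should the residuals be resampled when the bandwidth is not negligible?

Both extreme cases have answers. As $h\to\infty$ the slope estimator tends to least squares (see Kaplan and Sun, 2017), whose wild bootstrap is due to Wu (1986), Liu (1988) and Mammen (1993). For $h=0$, Feng, He and Hu (2011) observed that most of the usual weights fail, and found weights that work at every $\tau$. Wang, Van Keilegom and Maidman (2018) and Cheng et al. (2022) extended their method to penalized and high-dimensional problems.

For the smoothed loss of Fernandes, Guerre and Horta (2021), He et al. (2023) justify a multiplier bootstrap, and Sang, Shang and Du (2022) construct functional confidence bands with $h\to0$. Other methods perturb the score (Kline and Santos, 2012; Hagemann, 2017). We know of no work on whether a wild bootstrap exists for $0<h<\infty$.

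We obtain three groups of results. First, away from the median no fixed rule for redrawing residuals one at a time is valid. For the Gaussian kernel none is valid even up to a bounded factor, and we find the exact limit of what a skewed kernel can achieve. Second, we compute the error of the Feng–He–Hu weights at small and large bandwidths, for independent errors and the Gaussian kernel. Finally, we introduce a reflected bootstrap and prove, under regularity conditions, that its simultaneous bands are valid throughout $0\le h\le C$.

Section 2 describes the methods, and Section 3 states the theorems. Section 4 returns to the reported coverage, and Section 5 concludes. Conditions and proofs are in the supplementary sections.

## 2 Wild and Reflected Bootstrap Methods

### 2.1 Smoothed Refitting

One part of the sample decides which B-splines of a fixed degree $p$ are retained, and we condition on that part. The other part consists of $n$ independent and identically distributed observations. Let $x_i\in\mathbb R^N$ list $Z_i$, whose first entry is 1, and the retained scores $\int X_{il}(t)B_j(t)\,dt$.

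Let $\rho_\tau(u)=u\{\tau-I(u<0)\}$, and let $\mathcal K$ be a kernel with distribution function $G$. The smoothed loss and its score are
$$
\ell(u)=\int\rho_\tau(u+hv)\mathcal K(v)\,dv,\qquad \psi(u)=\ell'(u)=\tau-G(-u/h).
$$
For $h=0$ we put $\psi(u)=\tau-I(u<0)$. The refitted estimator is
$$
\hat\theta\in\arg\min_\theta\ \frac1n\sum_{i=1}^n\ell(Y_i-x_i^T\theta)+\frac12\theta^T\Omega\theta, \tag{2}
$$
where $\Omega\succeq0$ is the roughness matrix. The residuals are $\hat e_i=Y_i-x_i^T\hat\theta$. We have $\hat\beta_{\tau,l}(t)=c_l(t)^T\hat\theta$, where the evaluation vector $c_l(t)$ is supported on at most $p+1$ consecutive coordinates.

### 2.2 Resampling Rules

A *rule* is a Markov kernel $R$ on $\mathbb R$, and $R(e)$ denotes the law it assigns to $e$. Its wild bootstrap draws $e_i^*\sim R(\hat e_i)$ independently, sets $Y_i^*=x_i^T\hat\theta+e_i^*$, and solves (2) again to obtain $\hat\theta^*$. The rule may depend on $\tau$, $h$ and $\mathcal K$, and need not be multiplicative or continuous. It may not depend on $n$, the covariates or the other residuals.

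Feng, He and Hu (2011) and Liu et al. (2025) use $e^*=w|e|$, where $|w|$ is bounded away from zero and
$$
P(w<0)=\tau,\qquad E\{w^{-1}I(w>0)\}=-E\{w^{-1}I(w<0)\}=1/2. \tag{3}
$$

### 2.3 Reflected Bootstrap Procedure

Let $\mathcal C$ be a nonrandom collection of nonzero evaluation vectors and coordinate vectors.

**Step 1.** For $k=1,\dots,B$, draw independent uniform signs $\zeta_{ik}\in\{-1,1\}$ and compute
$$
\hat\delta_k\in\arg\min_\delta\ \frac1n\sum_{i=1}^n\ell(\hat e_i-\zeta_{ik}x_i^T\delta)+\frac12\delta^T\Omega\delta. \tag{4}
$$

**Step 2.** For $c\in\mathcal C$, set $\hat s_c^2=B^{-1}\sum_k(c^T\hat\delta_k)^2$.

**Step 3.** Let $\hat Q$ be the empirical $(1-\alpha)$ quantile of the $B$ values $\sup_{c\in\mathcal C}|c^T\hat\delta_k|/\hat s_c$. Report the band $c^T\hat\theta\pm\hat Q\hat s_c$.

For a symmetric kernel, the loss at level $\tau$ and argument $u$ equals the loss at level $1-\tau$ and argument $-u$. Thus (4) is the sign-flipping wild bootstrap with one change: **an observation whose residual is flipped is refitted at level $1-\tau$.** Its leading term is the score bootstrap of Kline and Santos (2012), but it needs no estimate of the Hessian.

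## 3 Large Sample Properties

The conditions are listed in Section S1. Condition 1 says that $\mathcal K$ is continuous, positive and strictly unimodal with mode 0. For a target $\theta^0$, write
$$
e=Y-x^T\theta^0,\quad \Sigma=E(xx^T),\quad H=E\{\psi'(e)xx^T\},\quad V=E\{\psi^2(e)xx^T\}.
$$
When $h=0$, $\psi'(e)$ is replaced by the conditional density of $e$ at zero.

### 3.1 Nonexistence of a Valid Rule

In Sections 3.1 and 3.2, $\Omega=0$, and $h>0$ and $N\ge3$ stay fixed as $n\to\infty$. Call $Y=x^T\theta+\varepsilon$ a *regular model* if:

- $\Sigma$ is finite and invertible;
- the conditional densities of $\varepsilon$ are positive and uniformly Lipschitz, with $\tau$-quantile zero;
- $E\{\psi(\varepsilon+q)\mid x\}=0$ for some constant $q$.

The last requirement says that smoothing shifts only the intercept. It is automatic when $\varepsilon$ is independent of $x$. We choose $\theta^0$ so that $e=\varepsilon+q$. Every regular model is an instance of (1), with curves in the span of the retained splines.

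Fix a nonzero vector $c$ with first entry zero, such as $c_l(t)$. Lemma 1 shows that $\sqrt n\,c^T(\hat\theta-\theta)$ tends to $N(0,\sigma^2)$. It also shows that the bootstrap law of $\sqrt n\,c^T\hat\theta^*$, suitably centered, tends to $N(0,\sigma_*^2)$. We ignore any error of centering and judge only the variance. Define the *distortion*
$$
\Delta(R)=\frac{\sup\,\sigma_*^2/\sigma^2}{\inf\,\sigma_*^2/\sigma^2},
$$
where both extrema are over regular models, and $\Delta(R)=\infty$ if the infimum is zero. A rule that is valid, even after multiplication by a constant, has $\Delta(R)=1$.

**Theorem 1 (Distortion of Wild Bootstraps).** Assume Condition 1, and let $\omega=\max(\tau,1-\tau)/\min(\tau,1-\tau)$.

(i) If $G(0)\ne\tau$, then $\Delta(R)=\infty$ for every rule. This applies to every symmetric kernel when $\tau\ne1/2$.

(ii) For every kernel and every rule, $\Delta(R)\ge\omega$.

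(iii) Let $\varphi$ be the standard normal density. If $\mathcal K(u)=2\varphi(u/\tau)$ for $u<0$ and $\mathcal K(u)=2\varphi(u/(1-\tau))$ for $u\ge0$, then $\inf_R\Delta(R)=\omega$.

**Remark 1.** At the median with a symmetric kernel, the classical rule $e^*=\pm e$ gives $\sigma_*=\sigma$. For symmetric kernels satisfying Condition 1, a valid rule therefore exists exactly when $\tau=1/2$.

The proof of (i) shows that a rule with finite distortion must preserve the average curvature $\psi'(e)$ of each residual, while giving its score a variance comparable to $\psi^2(e)$. A residual at zero has maximal curvature, so it cannot be perturbed. Its score $\tau-G(0)$ is nonzero, so it must be.

The counterexamples in Theorem 1 are heteroscedastic. A quantitative failure persists with independent errors and any given design, including spline scores of a Wiener process.

**Theorem 2 (Independent Errors).** Assume Condition 1 and $\tau\ne1/2$. Fix the law of $x$, and consider regular models with $\varepsilon$ independent of $x$. For every rule,
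$$
\text{either}\quad \sup\frac{\sigma_*}{\sigma}=\infty\qquad\text{or}\qquad \inf\frac{\sigma_*}{\sigma}\le\frac1{2\max(\tau,1-\tau)}.
$$

In the second case, the worst-case coverage of nominal 95% normal intervals is at most 81% for $\tau=0.75$, and at most 73% for $\tau=0.9$.

### 3.2 The Standard Weights

Let $\Phi$ be the standard normal distribution function, and let $z_\tau=\Phi^{-1}(\tau)$.

**Theorem 3 (Small and Large Bandwidths).** Let $\mathcal K=\varphi$ and $\tau\ne1/2$. Use the rule $e^*=w|e|$ with weights (3) in a regular model whose error is independent of $x$ and has density $f$.

(i) If $f''$ is bounded, then as $h\to0$,
$$
\frac{\sigma_*^2}{\sigma^2}=1-\frac{hf(0)I_w}{\tau(1-\tau)}+o(h),\qquad I_w=\int\{\tau-E\Phi(-w|u|)\}^2du>0.
$$

(ii) If $\operatorname{Var}(\varepsilon)=\sigma_\varepsilon^2<\infty$, then as $h\to\infty$,
$$
\frac{\sigma_*}{\sigma}\sim C_w\frac h{\sigma_\varepsilon},\qquad C_w=\frac{[\operatorname{Var}\Phi(y-w|z_\tau|)]^{1/2}}{E\varphi(y-w|z_\tau|)}>0,
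$$
where $y$ solves $E\Phi(y-w|z_\tau|)=\tau$.

Every such weight law thus understates the variance at small bandwidths and overstates it without bound at large ones.

### 3.3 Simultaneous Confidence Bands

Now $N$, $h$, $\Omega$ and $\theta^0$ may depend on $n$. Put $J=H+\Omega$ and $s_c^2=n^{-1}c^TJ^{-1}VJ^{-1}c$. Conditions 2–5 require sub-Gaussian covariates, a Lipschitz density, nondegenerate $H$ and $V$, negligible bias, enough replicates, and
$$
0\le h\le C,\qquad N^2\log^6n=o\{n\max(h,N^{-1})\}. \tag{5}
$$

**Theorem 4 (Validity of the Reflected Bootstrap).** Under Conditions 1–5, for all fixed $\tau,\alpha\in(0,1)$,
$$
P\{|c^T\hat\theta-c^T\theta^0|\le\hat Q\hat s_c\ \text{for all }c\in\mathcal C\}\to1-\alpha .
$$
The same holds if the targets $c^T\theta^0$ are changed by $o(s_c/\log n)$, uniformly in $c$.

**Remark 2.** No lower bound on the eigenvalues of $\Sigma$ is imposed. When $\Omega=0$, the population minimizer satisfies the bias condition exactly, even if the selected regions are wrong.

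The band can also cover $\beta_{\tau,l}$ itself. Suppose $\Omega=0$, $E\|X_l\|_2^2<\infty$, and the error in (1) is independent of the covariates with a bounded density. Suppose also that the retained splines approximate each $\beta_{\tau,l}$ uniformly within $o(n^{-1/2}/\log n)$. By the Cauchy–Schwarz inequality, this approximant, with a shifted intercept, satisfies the bias condition at every bandwidth. Wherever all overlapping B-splines are retained we have $s_c\gtrsim n^{-1/2}$, so the last sentence of Theorem 4 applies there.

**Remark 3.** The order $N^2/(nh)$ in (5) agrees with the linearization error of He et al. (2023). The other branch allows arbitrarily small $h$.

Up to logarithms, (5) costs little. Take $\Omega=0$, a fixed number of scalar covariates and one functional covariate with covariance eigenvalues $\lambda_j$. If $N_1$ splines are retained, the min–max principle gives
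$$
\int s_{c_1(t)}^2\,dt\gtrsim n^{-1}\sum_{j\le N_1}\lambda_j^{-1}.
$$
This is at least of order $N^2/n$ for any square-integrable process, and $N^3/n$ for the Wiener process. A shrinking band therefore already requires $N^2=o(n)$, and $N^3=o(n)$ in the Wiener case.

## 4 The Reported Coverage Revisited

The coverage study of Liu et al. (2025) has $n=500$ and normal errors with standard deviation $0.02$. Their bandwidth is $h=\{(K+p+d)/n\}^{2/5}$, with $K$ knot intervals, $p=3$ and $d=3$ scalar coefficients. Hence $h>0.18$ and $h/\sigma_\varepsilon>9$, whatever $K$ is.

Take the usual weights, $w=2(1-\tau)$ with probability $1-\tau$ and $w=-2\tau$ otherwise. At $\tau=0.1$, Theorem 3(ii) has $y\approx0.40$ and $C_w\approx2.37$. By symmetry $C_w$ is the same at $\tau=0.9$. The leading term predicts standard errors more than twenty times too large at these levels. At the median these weights are random signs, and there is no inflation.

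This agrees with the reported coverage of 100% at both outer levels and 92% and 98% at the median. The comparison is only indicative. It omits the roughness penalty and the sample splitting, and that paper does not name its weights.

## 5 Conclusions and Discussion

Quantile regression and least squares both have a wild bootstrap, but away from the median the smoothed estimators between them have none in the sense of Section 2.2. Better weights cannot remove the obstruction. Letting a flipped residual carry the opposite quantile level does remove it, at the same computational cost.

The negative results concern positive kernels, a fixed bandwidth, and rules that do not vary with $n$ or $x$. They do not contradict consistency as $h\to0$ for a fixed error law, and they do not apply to multiplier or score bootstraps. Compactly supported kernels and covariate-dependent rules remain to be studied.

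## Supplementary Material

## S1 Conditions

**Condition 1.** $\mathcal K$ is a continuous, positive probability density, strictly increasing on $(-\infty,0]$ and strictly decreasing on $[0,\infty)$.

The remaining conditions are used only for Theorem 4. The vector $\theta^0$ is nonrandom, and $C$ does not depend on $n$.

**Condition 2.** $\Sigma$ is invertible, and $E\exp\{(u^Tx)^2/C\}\le2$ whenever $u^T\Sigma u=1$.

**Condition 3.** The conditional density $f(\cdot\mid x)$ of $e$ is $C$-Lipschitz, and hence uniformly bounded. Moreover $H\succeq\Sigma/C$ and $V\succeq\Sigma/C$.

**Condition 4.** With $\mu=E\{\psi(e)x\}$,
$$
\|\Sigma^{-1/2}(\mu-\Omega\theta^0)\|=o(n^{-1/2}/\log n),\qquad \|\Sigma^{-1/2}\mu\|=o(1/\log n).
$$

**Condition 5.** Relation (5) holds, $\log^3n=o(B)$, and $B\le n^C$.

The moment bound in Condition 2 holds for all jointly Gaussian covariates. The matrix bounds in Condition 3 hold if $f(0\mid x)$ is bounded away from zero.

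## S2 Some Lemmas

Write $Fg=\int g\,dF$, and let $u_0$ be the zero of $\psi$. From here on $t$ denotes a shift. For a rule $R$ and $U\sim R(e)$, define
$$
m_t(e)=E\psi(U-t),\qquad \eta_t(e)=E\psi'(U-t),\qquad v_t(e)=\operatorname{Var}\psi(U-t).
$$
These functions are bounded and uniformly continuous in $t$. Also $\eta_t(e)>0$, and $\eta_t(e)\to0$ as $|t|\to\infty$. As $m_t$ decreases strictly from $\tau$ to $\tau-1$, the equation $Fm_t=0$ has a unique root $t(F)$.

Let $\mathsf d$ be the bounded Lipschitz metric on laws. The translates of $\psi$, $\psi'$ and $\psi^2$ are bounded and uniformly equicontinuous. Hence $m_t$, $\eta_t$ and $v_t$ are uniformly $\mathsf d$-continuous functions of $R(e)$, uniformly in $t$.

**Lemma 1.** Assume Condition 1, a regular model and $\Omega=0$. Let $\vartheta$ be the unique solution of $E\{m_{x^T\vartheta}(e)x\}=0$, and put
$$
H_*=E\{\eta_{x^T\vartheta}(e)xx^T\},\qquad V_*=E\{v_{x^T\vartheta}(e)xx^T\}.
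$$
Then $\sqrt n(\hat\theta-\theta^0)\to N(0,H^{-1}VH^{-1})$. There are statistics $\vartheta_n\to_p\vartheta$ such that, conditionally on the data and in probability,
$$
\sqrt n(\hat\theta^*-\hat\theta-\vartheta_n)\to N(0,H_*^{-1}V_*H_*^{-1}).
$$

*Proof.* The first limit is standard for smooth convex losses. The equation for $\vartheta$ is the first-order condition of a strictly convex coercive function, so it has one solution.

We first show that $\mathsf d(R(\hat e_1),R(e_1))\to_p0$. By Lusin's theorem, $R$ is continuous on a closed set $S$ whose complement has Lebesgue measure less than $\epsilon$. Differentiating the estimating equation gives
$$
\frac{\partial\hat e_1}{\partial Y_1}=1-\psi'(\hat e_1)x_1^T\Big\{\sum_i\psi'(\hat e_i)x_ix_i^T\Big\}^{-1}x_1\in[0,1].
$$
This derivative tends to 1 in probability. Given all the other variables, the values of $Y_1$ at which it exceeds $1/2$ and $\hat e_1\notin S$ have measure at most $2\epsilon$. The densities are bounded, so $P(\hat e_1\notin S)+P(e_1\notin S)\le C\epsilon+o(1)$. Since $\hat e_1-e_1\to_p0$, the claim follows.

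By exchangeability and dominated convergence, for $g=m,\eta,v$,
$$
n^{-1}\sum_i\|x_i\|^2\sup_t|g_t(\hat e_i)-g_t(e_i)|\to_p0.
$$
Residuals may therefore be replaced by errors in the averages below, and the uniform law of large numbers then applies.

Let $L_n(d)=n^{-1}\sum_i\{\ell(e_i^*-x_i^Td)-\ell(e_i^*)\}$, which is minimized at $\hat\theta^*-\hat\theta$. Let $\vartheta_n$ minimize its conditional mean. Convexity gives $\vartheta_n\to_p\vartheta$.

The vector $S^*=n^{-1/2}\sum_i\psi(e_i^*-x_i^T\vartheta_n)x_i$ has conditional mean zero and conditional covariance tending to $V_*$. It satisfies Lindeberg's condition, because $\max_i\|x_i\|=o_p(\sqrt n)$. The same bound, uniform continuity of $\psi'$ and conditional Chebyshev's inequality give, for each $d$,
$$
n\{L_n(\vartheta_n+d/\sqrt n)-L_n(\vartheta_n)\}=-d^TS^*+\tfrac12d^TH_*d+o_p(1).
$$
Convex functions with such an expansion have minimizers $H_*^{-1}S^*+o_p(1)$ (Hjort and Pollard, 1993). ∎

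Let $D$ be the set of $e\ne u_0$ at which
$$
\epsilon^{-1}\int_{|u-e|<\epsilon}\mathsf d(R(u),R(e))\,du\to0\quad\text{as }\epsilon\to0.
$$
Almost every point belongs to $D$. This follows from Lebesgue's differentiation theorem, applied to $\mathsf d(R(\cdot),\nu)$ for $\nu$ in a countable dense set.

Let $\mathcal F$ be the class of laws with finite support in $D$ and $F\psi=0$. We say that $F$ has quantile $q$ if $F(-\infty,q)\le\tau\le F(-\infty,q]$.

**Lemma 2.** If $F\in\mathcal F$ has quantile $q$, there are laws $F^{(j)}$ with smooth, positive, Lipschitz densities, quantile $q$ and $F^{(j)}\psi=0$ such that $F^{(j)}g\to Fg$ uniformly over $g\in\{\psi',\psi^2,m_t,\eta_t,v_t:t\in\mathbb R\}$.

*Proof.* Replace each atom by a smooth bump rescaled to an adjacent interval of length $1/j$. Divide any atom at $q$ between the two sides so that the mass below $q$ is exactly $\tau$. The integrals converge, by the definition of $D$.

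There are smooth, positive, Lipschitz densities with quantile $q$ and mean score of either sign. Indeed, mass $\tau$ just below $q$ with the rest far to the right gives a mean score near $\tau\{\psi(q)+1-\tau\}>0$. Mass $\tau$ far to the left with the rest just above $q$ gives one near $(1-\tau)\{\psi(q)-\tau\}<0$. Mixing in suitable vanishing amounts of both restores $F^{(j)}\psi=0$ and ensures positivity. ∎

For $a<u_0<b$ in $D$, let $F_{a,b}$ be the member of $\mathcal F$ supported on $\{a,b\}$. Then
$$
F_{a,b}\,g=\frac{|\psi(a)|\psi(b)}{|\psi(a)|+\psi(b)}\left\{\frac{g(a)}{|\psi(a)|}+\frac{g(b)}{\psi(b)}\right\},\qquad F_{a,b}\psi^2=|\psi(a)|\psi(b). \tag{S1}
$$
Its mass at $a$ tends to 1 as $a\uparrow u_0$ with $b$ fixed. That mass tends to $\tau$ as $a\to-\infty$ and $b\to\infty$.

**Lemma 3.** Assume Conditions 1–3 and 5, with $\Sigma=I$. Let $z_i=(x_i^T,\zeta_ix_i^T)^T$, where the $\zeta_i$ are independent uniform signs. Put $\bar N=N+\log n$ and $r_n=M(\bar N/n)^{1/2}$. For fixed $M,\gamma>0$ there is a nonrandom $\epsilon_n=o(1/\log n)$ such that, with probability $1-O(n^{-\gamma})$,
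$$
\Big\|\frac1n\sum_i\{g_i-\psi(e_i)\}z_i+\operatorname{diag}(H,H)\,d\Big\|\le\frac{\epsilon_n}{\sqrt n}
$$
for all $\|d\|\le2r_n$ and all subgradients $g_i\in\partial\ell(e_i-z_i^Td)$.

*Proof.* We use the following consequence of Bousquet (2002) and Corollary 5.1 of Chernozhukov, Chetverikov and Kato (2014). Suppose a VC-subgraph class has index $k$, is bounded by $L$, and has second moments at most $\nu\le L^2$. With probability at least $1-e^{-y}$, all its empirical means are within
$$
C\{(\nu\Lambda/n)^{1/2}+L\Lambda/n\},\qquad \Lambda=y+k\log(2L/\sqrt\nu), \tag{S2}
$$
of their expectations.

Since $d\psi$ is a probability measure, $s\mapsto E\{\psi(e-s)\mid x\}$ has derivative $-\int f(s+u\mid x)\,d\psi(u)$. This derivative is bounded and Lipschitz, uniformly in $h$. As $z$ is sub-Gaussian and $E\zeta=0$,
$$
E[\{\psi(e-z^Td)-\psi(e)\}z]=-\operatorname{diag}(H,H)\,d+O(r_n^2)
$$
in Euclidean norm. Monotonicity of $\psi$ also gives
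$$
E[\{\psi(e-s)-\psi(e)\}^2\mid x]\le C|s|\min(1,|s|/h).
$$

Take a $1/2$-net of the unit sphere with at most $5^{2N}$ points, and fix a member $u$. Put $y=4N+\gamma\log n$, $L=C_1\sqrt{\log n}$ and $W=|u^Tz|I(|u^Tz|>L)$. For large $C_1$ we have $Ee^W\le1+1/n$. Thus $EW\le1/n$, and $\sum_iW_i\le y+1$ except with probability $e^{-y}$.

The functions
$$
\{\psi(e-z^Td)-\psi(e)\}\,u^Tz\,I(|u^Tz|\le L),\qquad\|d\|\le2r_n,
$$
form a VC-subgraph class of index $O(N)$ (van der Vaart and Wellner, 1996, Lemmas 2.6.15 and 2.6.18). Their second moments are at most $\nu=C\min(r_n,r_n^2/h)$. Since $\nu\gtrsim1/n$, (S2) applies with $\Lambda=O(\bar N\log n)$.

If $h=0$, then almost surely no $d$ satisfies $e_i=z_i^Td$ for more than $2N$ indices. The choice of subgradients therefore changes the average in direction $u$ by at most $(2NL+y+1)/n$.

A union bound over the net proves the inequality with
$$
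\epsilon_n=C\{(\nu\bar N\log n)^{1/2}+\bar Nn^{-1/2}\log^{3/2}n\}.
$$
By (5), $\bar N^2\log^5n/n\to0$ and
$$
\nu\bar N\log^3n\lesssim\min\{(\bar N^3\log^6n/n)^{1/2},\ \bar N^2\log^3n/(nh)\}\to0.
$$
Hence $\epsilon_n=o(1/\log n)$. ∎

## S3 Proofs of Theorems

### S3.1 Proof of Theorem 1

Suppose that $0<c_1\le\sigma_*^2/\sigma^2\le c_2<\infty$ in all regular models. We show that $G(0)=\tau$ and $c_2/c_1\ge\omega$.

Write $x=(1,\xi^T)^T$. After a linear change of $\xi$, the contrast is the difference of the first two slopes. We treat $\xi\in\mathbb R^2$ and write $c=(1,-1)^T$. For larger $N$, add design points at plus and minus the remaining unit vectors. These contribute a separate diagonal block and change nothing below.

Call $A\in\mathcal F$ an *anchor at $q$* if $A(-\infty,q)<\tau<A(-\infty,q]$. The strict inequalities give two facts.

- **(A1)** For any $F\in\mathcal F$, the law $(1-\epsilon)A+\epsilon F$ is an anchor at $q$ when $\epsilon$ is small.
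- **(A2)** For any $\epsilon\in(0,1)$, the law $(1-\epsilon)F_{a,b}+\epsilon A$ is an anchor at $q$ when $-a$ and $b$ are large.

**(1) Reduction to a matrix inequality.** Let $A$ be an anchor at $q$, and let $F_1,F_2,F_3\in\mathcal F$ have quantile $q$. Take $w_1,w_2,w_3>0$ and
$$
\xi_1=(1,0)^T,\qquad \xi_2=(0,1)^T,\qquad \xi_3=(1,1)^T.
$$
Let $\xi$ equal each of $\pm\xi_j$ with probability $\epsilon w_j/2$, and then let $e\sim F_j$. Otherwise let $\xi=0$ and $e\sim A$.

By symmetry, $\vartheta=(t(\bar F),0,0)^T$, where $\bar F$ is the marginal law of $e$. The matrices in Lemma 1 have no entries linking the intercept to the slopes. Their slope blocks have the form $\epsilon M(g)$, where
$$
M(g)=\sum_{j=1}^3w_j(F_jg)\,\xi_j\xi_j^T.
$$
By Lemma 2 these formulas are limits of the formulas for regular models, so the assumed bounds apply to them. Put $\mathcal Q(g_1,g_2)=c^TM(g_1)^{-1}M(g_2)M(g_1)^{-1}c$. Letting $\epsilon\to0$ gives
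$$
c_1\mathcal Q(\psi',\psi^2)\le\mathcal Q(\eta_t,v_t)\le c_2\mathcal Q(\psi',\psi^2),\qquad t=t(A). \tag{S3}
$$

**(2) Curvature is preserved up to a constant.** For $j=1,2$, choose $w_j=1/F_j\eta_t$ and put $\lambda_j=F_j\psi'/F_j\eta_t$. Choose $w_3=1/F_3\psi'$. Since $\xi_3^Tc=0$, we have $M(\eta_t)c=c$. Therefore
$$
\mathcal Q(\eta_t,v_t)=w_1F_1v_t+w_2F_2v_t,
$$
which does not depend on $F_3$. On the other hand, $M(\psi')=\operatorname{diag}(\lambda_1,\lambda_2)+\xi_3\xi_3^T$. Keeping only the third term of $M(\psi^2)$ gives
$$
\mathcal Q(\psi',\psi^2)\ge\frac{F_3\psi^2}{F_3\psi'}\left(\frac{\lambda_2-\lambda_1}{\lambda_1\lambda_2+\lambda_1+\lambda_2}\right)^2.
$$
Take $F_3$ as in (A2), with $\epsilon$ small. Then $F_3\psi^2$ is near $\tau(1-\tau)$, while $F_3\psi'$ is arbitrarily small. So (S3) forces $\lambda_1=\lambda_2$.

Thus $F\eta_t=\kappa F\psi'$, for one constant $\kappa=\kappa(A)$ and all $F\in\mathcal F$ with quantile $q$. By (A1) and linearity, this extends to all $F\in\mathcal F$. Applied to $F_{a,b}$, it shows through (S1) that $(\eta_t-\kappa\psi')/\psi$ is constant on $D$. That constant is zero, because $\eta_t\ge0$, $\psi'$ vanishes at infinity, and $\psi$ has limits of opposite signs. Hence
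$$
\eta_{t(A)}=\kappa(A)\psi'\quad\text{on }D. \tag{S4}
$$
Letting $e\to0$ shows that $\kappa\le1$. Taking $F_1=F_2=F_3=F$ in (S3) now gives, for every $F\in\mathcal F$ with quantile $q$,
$$
c_1\kappa^2F\psi^2\le Fv_{t(A)}\le c_2\kappa^2F\psi^2. \tag{S5}
$$

**(3) Pointwise relations.** Fix $b>u_0$ in $D$, and let $a\uparrow u_0$ in $D$. Eventually $A_a=F_{a,b}$ is an anchor at $a$. Write $t_a=t(A_a)$. We have $A_am_{t_a}=0$, and $A_av_{t_a}\to0$ by (S5). As the mass at $a$ tends to 1, both $m_{t_a}(a)$ and $v_{t_a}(a)$ tend to zero.

For $U\sim R(a)$, it follows that $U-t_a\to u_0$ in probability. So $\eta_{t_a}(a)\to\psi'(u_0)$, and $\kappa(A_a)\to1$. Then $\eta_{t_a}(b)$ stays away from zero by (S4), so $t_a$ is bounded. Pass to a subsequence with $t_a\to t_0$.

Fix $F\in\mathcal F$ and $0<\epsilon<\min(\tau,1-\tau)$. The law $(1-\epsilon)A_a+\epsilon F$ eventually has quantile $a$. Applying (S5) to it and taking the limit gives $c_1F\psi^2\le Fv_{t_0}\le c_2F\psi^2$. By (S1), for all $a<u_0<b$ in $D$,
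$$
c_1\{|\psi(a)|+\psi(b)\}\le\frac{v_{t_0}(a)}{|\psi(a)|}+\frac{v_{t_0}(b)}{\psi(b)}\le c_2\{|\psi(a)|+\psi(b)\}.
$$
The upper bound shows that $v_{t_0}(e)/|\psi(e)|\to0$ as $e\to u_0$ in $D$. Now let just one of $a,b$ tend to $u_0$. Together with the limit of (S4), this yields
$$
\eta_{t_0}=\psi',\qquad c_1\psi^2\le v_{t_0}\le c_2\psi^2\qquad\text{on }D. \tag{S6}
$$

**(4) Proof of (i).** Let $e\to0$ in $D$. By (S6), $\int\psi'(u-t_0)R(e,du)$ tends to the maximum of $\psi'$. Strict unimodality forces $R(e)$ to converge to the point mass at $t_0$. Hence $v_{t_0}(e)\to0$, and (S6) gives $\psi(0)=0$. That is, $G(0)=\tau$.

**(5) Proof of (ii).** As $|e|\to\infty$ in $D$, (S6) shows that the mass of every bounded set under $R(e)$ tends to zero. Put $\pi(e)=R(e,(0,\infty))$. Uniformly for bounded $t$,
$$
m_t(e)=\pi(e)-(1-\tau)+o(1),\qquad v_t(e)=\pi(e)\{1-\pi(e)\}+o(1). \tag{S7}
$$

We claim that $t(A)$ is bounded over all anchors. Fix $A$, apply (S5) to $(F_{a,b}+A)/2$, and let $-a,b\to\infty$. By (S7), $F_{a,b}v_{t(A)}-F_{a,b}v_{t_0}\to0$. So (S6) gives $c_2\kappa(A)^2\ge c_1\tau(1-\tau)/2$. The claim follows from (S4), since $\eta_t(e)\to0$ as $|t|\to\infty$.

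Choose $a\to-\infty$ and $b\to\infty$ in $D$ so that $\pi(a)\to\pi_-$ and $\pi(b)\to\pi_+$. The anchors $A'$ in (A2) satisfy $A'm_{t(A')}=0$ with $t(A')$ bounded. Using (S7) and then letting $\epsilon\to0$, we obtain
$$
\tau\pi_-+(1-\tau)\pi_+=1-\tau.
$$
Thus $\pi_-=(1-\tau)s$ and $\pi_+=1-\tau s$ for some $s\ge0$. By (S6) and (S7), both numbers
$$
\frac{\pi_+(1-\pi_+)}{\tau^2}=s\Big(\frac1\tau-s\Big),\qquad\frac{\pi_-(1-\pi_-)}{(1-\tau)^2}=s\Big(\frac1{1-\tau}-s\Big) \tag{S8}
$$
lie in $[c_1,c_2]$. They are therefore positive, and the larger is at least $\omega$ times the smaller. So $c_2/c_1\ge\omega$.

**(6) Proof of (iii).** For $y>0$, pair the points $e_+=h\tau y$ and $e_-=-h(1-\tau)y$. For the stated kernel, $\psi'(e_+)=\psi'(e_-)$ and
$$
\psi(e_+)=\tau\{2\Phi(y)-1\},\qquad\psi(e_-)=-(1-\tau)\{2\Phi(y)-1\}.
$$
Fix $s\in(0,1)$. Move $e_+$ to $e_-$ with probability $\tau s$, and move $e_-$ to $e_+$ with probability $(1-\tau)s$. Otherwise leave the residual unchanged.

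Then $m_0=(1-s)\psi$, so $\vartheta=0$. Also $\eta_0=\psi'$, so $H_*=H$. The ratio $v_0/\psi^2$ takes only the two values in (S8), so $\sigma_*^2/\sigma^2$ lies between them. The ratio of the larger to the smaller tends to $\omega$ as $s\to0$. ∎

### S3.2 Proof of Theorem 2

If $e\sim F$ is independent of $x$, Lemma 1 gives
$$
\frac{\sigma_*^2}{\sigma^2}=\frac{Fv_t}{F\psi^2}\left(\frac{F\psi'}{F\eta_t}\right)^2,\qquad t=t(F). \tag{S9}
$$
By Lemma 2, the values of (S9) on $\mathcal F$ are limits of its values in regular models. Suppose it is bounded above. We take $\tau>1/2$; the other case exchanges the roles of $a$ and $b$.

Fix $b>u_0$ in $D$, let $a\uparrow u_0$ in $D$, and write $t_{a,b}=t(F_{a,b})$. Since $\eta_t$ is bounded, (S1) and (S9) give
$$
\limsup_{a\uparrow u_0}\frac{v_{t_{a,b}}(a)}{|\psi(a)|}\le C\psi(b), \tag{S10}
$$
with $C$ independent of $b$. Also $m_{t_{a,b}}(a)\to0$. For $U\sim R(a)$ we therefore have $U-t_{a,b}\to u_0$ in probability. In particular, the squared factor in (S9) tends to 1.

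Let $u_a$ be a median of $R(a)$, so that $u_a-t_{a,b}\to u_0$. The mean square deviation of a random variable about its median lies between its variance and twice its variance. Hence, whenever $|u_a-t-u_0|\le1$,
$$
v_t(a)\asymp E\{\psi(U-t)-\psi(u_a-t)\}^2\asymp E\min\{(U-u_a)^2,1\},
$$
with constants depending only on $\psi$. The last expression does not involve $t$. So for any other $b'>u_0$ in $D$, eventually $v_{t_{a,b}}(a)\le C'v_{t_{a,b'}}(a)$. Applying (S10) to $b'$ and letting $b'\downarrow u_0$ shows that $v_{t_{a,b}}(a)=o(|\psi(a)|)$.

The range of $\psi$ has length one, so $v_t(b)\le1/4$. By (S1), the limit superior of (S9) is at most $1/\{4\psi(b)^2\}$. This tends to $1/(4\tau^2)$ as $b\to\infty$. ∎

### S3.3 Proof of Theorem 3

We evaluate (S9).

**(i)** Let $W$ be an independent standard normal variable. The equation $E\psi(\varepsilon+q)=0$ says that $P(\varepsilon+hW<-q)=\tau$, so $q=O(h^2)$. By (3), $P(e^*<0)=\tau$, and the density of $e^*=w|e|$ at $u\ne0$ is
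$$
E\big[|w|^{-1}I(wu>0)\{f(u/w-q)+f(-u/w-q)\}\big]=f(-q)+O(u^2).
$$
Therefore $P(e^*+hW<t)=\tau+f(-q)t+O(|t|^3+h^3)$, and $t=t(F)=O(h^3)$.

Both $e$ and $e^*-t$ thus have mean score zero and a density of the form $f(0)+\lambda u+O(h^2+u^2)$, with $\lambda$ bounded. For any such variable $U$, symmetry of the kernel gives $E\psi'(U)=f(0)+O(h^2)$ and
$$
E\psi^2(U)=\tau(1-\tau)-E\{\Phi(U/h)\Phi(-U/h)\}=\tau(1-\tau)-hf(0)/\sqrt\pi+O(h^3).
$$
It follows that $F\eta_t/F\psi'=1+O(h^2)$ and $Fv_t=F\psi^2-Fm_t^2+O(h^3)$.

Finally, $m_t(hu)=\tau-E\Phi(t/h-w|u|)$. For small $h$ its absolute value is at most $\Phi(1-w_0|u|)$, where $w_0>0$ is a lower bound for $|w|$. Dominated convergence gives $Fm_t^2=hf(0)I_w+o(h)$. The integrand of $I_w$ is continuous and equals $(\tau-1/2)^2$ at zero, so $I_w>0$.

**(ii)** As $h\to\infty$, $e/h\to-z_\tau$ almost surely. Let $e'$ be an independent copy of $e$. Dominated convergence gives
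$$
hF\psi'\to\varphi(z_\tau),\qquad h^2F\psi^2=\tfrac12E\{h\psi(e)-h\psi(e')\}^2\to\varphi(z_\tau)^2\sigma_\varepsilon^2.
$$
Moreover $t(F)/h\to y$. Hence $Fv_t\to\operatorname{Var}\Phi(y-w|z_\tau|)$ and $hF\eta_t\to E\varphi(y-w|z_\tau|)$. The variance is positive, because $z_\tau\ne0$ and $w$ takes both signs. Substitution in (S9) completes the proof. ∎

### S3.4 Proof of Theorem 4

The procedure is equivariant under linear changes of $x$, so we take $\Sigma=I$. Then $J\succeq I/C$. Define
$$
S_0=n^{-1/2}\sum_i\{\psi(e_i)x_i-\mu\},\qquad S_k=n^{-1/2}\sum_i\zeta_{ik}\psi(e_i)x_i,\qquad\hat\delta_0=\hat\theta-\theta^0.
$$

**(1) Linearization.** Sub-Gaussian concentration and a net argument give $\max_{0\le k\le B}\|S_k\|\le C_2\sqrt{\bar N}$ with probability tending to one. Choose $M>2CC_2$. Apply Lemma 3 to every replicate, with $\gamma$ large enough for a union bound.

Take $d=(\delta,0)$ in the first block of Lemma 3. By Condition 4, for $\|\delta\|\le r_n$ every subgradient of (2) at $\theta^0+\delta$ equals
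$$
J\delta-S_0/\sqrt n+o(n^{-1/2}/\log n).
$$
On the sphere $\|\delta\|=r_n$, its inner product with $\delta$ is positive. By convexity every minimizer lies inside the ball, and there zero is a subgradient.

Next, observe that
$$
\hat e_i-\zeta_{ik}x_i^T\delta=e_i-z_i^T(\hat\delta_0^T,\delta^T)^T.
$$
The second block of Lemma 3 therefore gives the same expansion for (4), with $S_k$ in place of $S_0$. Consequently
$$
\max_{0\le k\le B}\|\sqrt nJ\hat\delta_k-S_k\|=o_p(1/\log n). \tag{S11}
$$

**(2) Studentization.** Put $u_c=J^{-1}c/(\sqrt n\,s_c)$. Then $u_c^TVu_c=1$, so $\|u_c\|\le\sqrt C$. By (S11),
$$
c^T\hat\delta_k/s_c=u_c^TS_k+o_p(1/\log n)
$$
uniformly in $c$ and $k$. The vectors $u_c$ lie in a union of at most $N$ subspaces of dimension at most $p+1$. They therefore contain a $1/n$-net $\mathcal U$ of size polynomial in $n$. Passing to this net costs $O_p(\sqrt{\bar N}/n)$.

Bernstein's inequality shows that, uniformly on $\mathcal U$,
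$$
n^{-1}\sum_i\psi^2(e_i)(u^Tx_i)^2=1+O_p\{(\log n/n)^{1/2}\}.
$$
Given the data, the variables $u^TS_k$, $k\ge1$, are independent Rademacher sums with this variance. A second application of Bernstein's inequality, with $\log^3n=o(B)$, gives $B^{-1}\sum_{k\ge1}(u^TS_k)^2=1+o_p(1/\log n)$ uniformly on $\mathcal U$. Hence $\sup_c|\hat s_c/s_c-1|=o_p(1/\log n)$.

Let $T_k=\max_{u\in\mathcal U}|u^TS_k|$. Since $\max_kT_k=O_p(\sqrt{\log n})$,
$$
\max_{0\le k\le B}\Big|\sup_c\frac{|c^T\hat\delta_k|}{\hat s_c}-T_k\Big|=o_p(1/\sqrt{\log n}). \tag{S12}
$$
Changing the targets by $o(s_c/\log n)$ does not affect (S12).

**(3) Calibration.** We use two results in Chernozhukov, Chetverikov and Kato (2017, Proposition 2.1 and Lemma A.1).

- Consider a normalized sum of independent, identically distributed centered vectors of dimension polynomial in $n$. If the coordinates are uniformly sub-Gaussian with variances bounded below, its law differs from the corresponding Gaussian law by $o(1)$, uniformly over rectangles.
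- The maximum absolute coordinate of that Gaussian vector falls in any interval of length $\epsilon$ with probability $O(\epsilon\sqrt{\log n})$.

Let $\Psi_n$ be the continuous distribution function of $\max_{u\in\mathcal U}|u^TW|$, where $W\sim N(0,V)$. The covariance of $S_0$ is $V-\mu\mu^T$. Adding an independent $N(0,\mu\mu^T)$ vector to its Gaussian counterpart changes the maximum by $o_p(1/\log n)$, by Condition 4. The two results give $\sup_y|P(T_0\le y)-\Psi_n(y)|\to0$.

For the bootstrap we compare two replicates, as in Bücher and Kojadinovic (2019). The vectors $S_1$ and $S_2$ are uncorrelated, and each has covariance $V$. So, uniformly in $y$,
$$
P(T_1\le y)=\Psi_n(y)+o(1),\qquad P(T_1\le y,\ T_2\le y)=\Psi_n(y)^2+o(1).
$$
By exchangeability,
$$
\sup_yE\Big\{B^{-1}\sum_{k=1}^BI(T_k\le y)-\Psi_n(y)\Big\}^2\to0.
$$
For each small $\epsilon>0$, the empirical $(1-\alpha)$ quantile of $T_1,\dots,T_B$ thus lies between $\Psi_n^{-1}(1-\alpha-\epsilon)$ and $\Psi_n^{-1}(1-\alpha+\epsilon)$ with probability tending to one. By (S12) and the interval bound above, the coverage is within $\epsilon+o(1)$ of $1-\alpha$. Let $\epsilon\to0$. ∎
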